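# Between Efficiency and Fairness in Single-Station UAV Deployment: A Complexity Threshold at the ℓ₂ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A station at or beyond one end of a line interval must cover it with Unmanned Aerial Vehicles (UAVs) that differ in coverage radius, altitude and speed. Zhang and Duan minimized the maximum deployment delay in polynomial time. For the total delay they obtained only a ratio that grows with the heterogeneity of the fleet. We study the $\ell_p$ norm of the delays, which joins these two objectives, for every fixed rational $1\le p<\infty$. Assume P ≠ NP. With arbitrary speeds, a fully polynomial time approximation scheme (FPTAS) exists if and only if $p=2$. With equal speeds, one exists if and only if $p\le2$. All remaining cases are strongly NP-hard. In particular, the min-sum problem is strongly NP-hard even for almost identical UAVs, while for equal speeds it is NP-hard but has a pseudo-polynomial algorithm and an FPTAS. The algorithms for $p<2$ rest on an exact precedence rule: the position of a UAV determines on which side of it every narrower UAV must hover. They extend to all fleets in which radius times squared speed does not decrease with the radius.

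## I. Introduction

UAVs can restore wireless service along a road or river soon after a disaster, and a rescue team will often launch its whole fleet from one place. It must decide which UAVs to use and in what order to line them up. A wide UAV near the station pushes all the others outwards. A high UAV spends most of its flight climbing, so a little extra ground distance hardly delays it.

Zhang and Duan [1] formulated this problem with two objectives: the maximum delay, for fairness, and the total delay, for efficiency. For one station beyond an end of the target, they solved the first greedily in $O(n^2)$ time. For the second they proved the ratio $\kappa\tau$, where $\kappa=h_{\max}/h_{\min}$ and $\tau=v_{\max}/v_{\min}$. Their hardness proofs use many starting points and do not apply to one station.

We ask where the problem becomes hard as the objective moves from fairness to efficiency. The usual way to make this move is through the $\ell_p$ norm of the delays. Table I shows that the difficulty is not monotone in $p$.

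**Table I.** Complexity for one station at or beyond an end of the target.

| | $1\le p<2$ | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|
| Equal speeds | NP-hard, FPTAS | NP-hard, FPTAS | strongly NP-hard | $O(n^2)$ [1] |
| Arbitrary speeds | strongly NP-hard | NP-hard, FPTAS | strongly NP-hard | $O(n^2)$ [1] |

Our main contributions are as follows.

- *Algorithms for $p\le2$ (Section IV):*
  - For equal speeds and $p=1$, we prove that in an optimal line-up a narrower UAV $j$ is nearer to the station than a wider UAV $k$ exactly when $r_jT_j(y_k)<r_kT_k(y_k)$. Here $r$ is the radius, $T$ the flight time, and $y_k$ the position of $k$. A version of this rule holds for every $p<2$.
  - The rule yields a pseudo-polynomial algorithm and an FPTAS whenever $rv^2$ does not decrease with $r$. For $p=2$ no condition on the fleet is needed.
  - For $p<2$ and equal speeds, the problem is NP-hard even when every UAV must fly.
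- *Strong NP-hardness (Section V):*
  - For every finite $p\ne2$, the problem is strongly NP-hard even if radii, altitudes and speeds each vary by an arbitrarily small factor.
  - For every finite $p>2$, it is strongly NP-hard even with equal speeds.

## II. Related Work

The closest work is [1]. A later paper [2] treats a common station with a different bottleneck objective, the lifetime of the swarm.

With zero altitudes and $p=1$, the model is min-sum barrier coverage. For arbitrary starting points and unequal radii, that problem is NP-hard [3] and hard to approximate [4]. Benkoczi et al. gave an FPTAS for unweighted sensors starting outside the barrier [5], and an approximation algorithm for weighted sensors on one side of it [6]. Costs there are linear in the distance moved. The climb makes them nonlinear, with a different shape for each UAV.

Lining up UAVs also resembles sequencing jobs on one machine, with costs charged at job midpoints. Linear costs are handled by Smith's rule [7]. General nondecreasing completion costs admit a $(4+\epsilon)$-approximation [8]. Bansal et al. [9] study when exchanges of adjacent jobs determine the order of distant jobs, for a power cost function shared by all jobs. Our precedence rule is of this kind, but allows UAV-dependent cost functions.

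We borrow several ideas. Splitting a sequence at its longest job is due to Lawler [10], who used it for total tardiness. Indexing a table by rounded cost comes from knapsack schemes [11]. Separating the bins of 3-Partition by immobile objects is standard [1], [3], [12]. Encoding V-shaped orders by signs follows work on completion time variance [13].

## III. System Model and Problem Formulation

The station is at $0$, and the target is $[\alpha,\beta]$ with $0\le\alpha<\beta$. UAV $i\in\{1,\dots,n\}$ has radius $r_i>0$, altitude $h_i>0$ and speed $v_i>0$. All data are rational, and $2\sum_i r_i\ge\beta-\alpha$. Sent to $y$, UAV $i$ covers $[y-r_i,y+r_i]$ after the delay
$$T_i(y)=\frac{\sqrt{y^2+h_i^2}}{v_i}.$$
As in the algorithms of [1], an unused UAV costs nothing. For a fixed rational $p\ge1$, the problem is
$$\min_{S,\,y}\ \Gamma_p=\sum_{i\in S}T_i(y_i)^p\qquad\text{s.t.}\quad[\alpha,\beta]\subseteq\bigcup_{i\in S}[y_i-r_i,y_i+r_i].\tag{1}$$
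Taking the $p$-th root affects neither optimal solutions nor the existence of an FPTAS.

A fleet is *tight* if $2\sum_i r_i=\beta-\alpha$. Its deployments are then exactly the orderings of all $n$ UAVs. A fleet is *agreeable* if
$$r_j<r_k\quad\Longrightarrow\quad r_jv_j^2\le r_kv_k^2 .$$
Fleets with equal speeds are agreeable, as are fleets in which wider UAVs are faster. Altitudes are unrestricted.

A *chain* $\pi$ is a sequence of distinct UAVs whose intervals are laid end to end. Its length is $|\pi|=2\sum_{i\in\pi}r_i$. Given a *leader* $i_0\notin\pi$ with $2r_{i_0}+|\pi|\ge\beta-\alpha$, we obtain a deployment by laying $(i_0,\pi)$ end to end so that it ends at $\beta$, and replacing negative positions by $0$.

**Lemma 1.** *Every optimal deployment has this form. Its chain, which may be empty, starts at $s=\beta-|\pi|>\alpha$ and is a cheapest ordering of its members from $s$.*

*Proof.* In an optimum no UAV is redundant, since $h_i>0$. No position is negative, since moving it to $0$ is cheaper and loses no coverage. Left ends, centres and right ends therefore occur in the same strict order, and only the first centre can be $0$.

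A UAV with a positive centre cannot be moved left. So its right end is the left end of its successor, or $\beta$ if it is last. If a second UAV exists, it starts to the right of $\alpha$, as otherwise the first is redundant. Finally, reordering the chain preserves coverage. ∎

We will use two invariants. Integrating $x^2$ and $x^4$ over a chain gives $\sum(2r_iy_i^2+\frac23r_i^3)$ and $\sum(2r_iy_i^4+4r_i^3y_i^2+\frac25r_i^5)$. Hence, for a fixed start and fixed members,
$$\sum_i r_iy_i^2\quad\text{and}\quad\sum_i r_i(y_i^2+r_i^2)^2\quad\text{do not depend on the order.}\tag{2}$$

## IV. Deployment Optimization for $p\le2$

For $p<2$, no fixed priority list can order the UAVs. Take $p=1$, unit speeds, and two UAVs with $(r,h)=(1,10)$ and $(2,4)$. On $[0,6]$ the wider one should be nearer (total delay $15.65$ against $15.71$). On $[2,8]$ it should be farther ($17.65$ against $17.86$). In fact the ordering alone is hard.

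**Theorem 1.** *For $1\le p<2$, problem (1) is NP-hard for tight fleets with equal speeds.*

*Proof.* See Appendix B. ∎

### A. A sorting rule for $p=2$

**Proposition 1.** *Let $p=2$. From every start $s\ge0$, ordering a chain by nondecreasing $r_iv_i^2$ is cheapest. Tight fleets are therefore solved by sorting. With spare UAVs, problem (1) is NP-hard even for equal speeds.*

*Proof.* Let $j$ immediately precede $k$, and let $c>0$ be the centre of the interval they cover together. Exchanging them changes the cost by $4c(r_k/v_j^2-r_j/v_k^2)$. This has the sign of $r_kv_k^2-r_jv_j^2$, so Smith's exchange argument applies.

For hardness, take a Subset Sum instance with integers $r_i$ and goal $K$. Use the target $[0,2K]$, unit speeds, and $h_i^2=Mr_i$ with $M=8nK^2$. If some subset sums to $K$, the optimum is at most $MK+M/2$. Otherwise it is at least $M(K+1)$. The altitudes can be made rational as in Appendix A. ∎

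### B. A precedence rule for $p<2$

Define the *index* of UAV $i$ at position $y\ge0$ by
$$\ell_i(y)=\sigma_i(h_i^2+y^2),\qquad\sigma_i=(r_iv_i^p)^{2/(2-p)}=r_i\,(r_iv_i^2)^{p/(2-p)}.\tag{3}$$
For $p=1$ and unit speeds, $\ell_i(y)=(r_iT_i(y))^2$.

**Theorem 2.** *Let $1\le p<2$, and consider a cheapest ordering of a chain from $s\ge0$. Let $j,k$ be members with $r_j\le r_k$ and $r_jv_j^2\le r_kv_k^2$ that do not agree in all three parameters. If $j$ precedes $k$, then $\ell_j(y_k)<\ell_k(y_k)$. If $j$ follows $k$, then $\ell_j(y_k)>\ell_k(y_k)$.*

No assumption is made on the other members.

*Proof.* Put $a=y_j$, $b=y_k$ and $d=r_k-r_j\ge0$. Let $e=1$ if $j$ precedes $k$, and $e=-1$ otherwise.

*Step 1: changing the costs.* Write $T_i(y)^p=F_i(y^2)$. By (3),
$$F_i'(y^2)=r_i\,\phi(\ell_i(y)),\qquad\phi(t)=\tfrac p2\,t^{(p-2)/2},$$
and $\phi$ is strictly decreasing. Let $u=\ell_j(a)$ and $G_i(z)=F_i(z)-\phi(u)r_iz$. By (2), our ordering also minimizes $\sum_iG_i(y_i^2)$. Every $G_i$ is concave, and $G_j$ is maximal at $a^2$. Thus no move of $j$ increases its own term.

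*Step 2: the UAVs in between.* List the UAVs between $j$ and $k$ as $i_1,\dots,i_m$, starting next to $j$. Put
$$g_l=G_{i_l}'(y_{i_l}^2),\qquad c_l=y_{i_l}-er_j>0 .$$
Moving $j$ past the first $q$ of them shifts each of these by $-2er_j$, which changes $y_{i_l}^2$ by $-4er_jc_l$. Optimality and concavity give
$$\sum_{l\le q}e\,g_lc_l\le0\qquad(1\le q\le m).\tag{4}$$

Now exchange $j$ and $k$ instead. Each $i_l$ shifts by $2ed$, so $y_{i_l}^2$ changes by $4ed(c_l+er_k)$. By concavity, the sum of their terms changes by at most
$$4d\sum_{l\le m}e\,g_lc_l\Bigl(1+\frac{er_k}{c_l}\Bigr).$$
The factors in parentheses are positive and decrease with $l$. Indeed, for $e=1$ the $c_l$ increase, while for $e=-1$ they decrease and exceed $b\ge r_k$. By (4) and summation by parts, the displayed quantity is at most $0$.

*Step 3: the exchanged pair.* The exchange sends $j$ to $b+ed$ and $k$ to $a+ed$. By Step 2 and optimality, it cannot decrease the sum of their two terms. Let
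$$\Psi(t)=\int_u^t\bigl(\phi(u)-\phi(x)\bigr)\,dx .$$
This function vanishes at $u$ and increases strictly as $t$ moves away from $u$ in either direction. Moreover, $G_i(y^2)=\text{const}-(r_i/\sigma_i)\Psi(\ell_i(y))$. With
$$u_1=\ell_j(b+ed),\qquad u_2=\ell_k(b),\qquad u_3=\ell_k(a+ed),$$
we obtain
$$\frac{r_j}{\sigma_j}\Psi(u_1)\le\frac{r_k}{\sigma_k}\bigl(\Psi(u_2)-\Psi(u_3)\bigr).\tag{5}$$

Since $e(b-a)\ge r_j+r_k>d$, we have $e(u_1-u)>0$ and $e(u_2-u_3)>0$. The left side of (5) is thus positive, so $\Psi(u_2)>\Psi(u_3)$. This forces $e(u_2-u)>0$, for otherwise $u_2$ would lie between $u_3$ and $u$. So $u_1$ and $u_2$ lie on the same side of $u$.

By (3) and the hypothesis, $r_k/\sigma_k\le r_j/\sigma_j$. Hence (5) gives $\Psi(u_1)\le\Psi(u_2)$, and
$$e\,\ell_k(b)=eu_2\ \ge\ eu_1\ \ge\ e\,\ell_j(b).$$

Suppose equality holds throughout. Then $d=0$ and $u_1=u_2$, so (5) gives $r_j/\sigma_j\le r_k/\sigma_k$. It follows that $\sigma_j=\sigma_k$, then $v_j=v_k$, and then $h_j=h_k$. This was excluded. ∎

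### C. Reduction to polynomially many subfleets

If $p<2$ and the fleet is agreeable, number the UAVs so that both $r_i$ and $r_iv_i^2$ are nondecreasing. Then $\sigma_i$ is nondecreasing as well. If $p=2$, let $\ell_i$ be the constant $r_iv_i^2$ and number the UAVs in nondecreasing order of it. In both cases:

- **(M)** For $j<k$, the function $\ell_k-\ell_j$ is nondecreasing on $y\ge0$.
- **(R)** From every start $s\ge0$, every set of UAVs has a cheapest ordering in which, for all members $j<k$, UAV $j$ precedes $k$ if and only if $\ell_j(y_k)\le\ell_k(y_k)$.

Property (R) follows from Proposition 1 for $p=2$. For $p<2$ it follows from Theorem 2, after placing identical UAVs in numerical order.

Fix a leader, and let $U$ be the set of the other UAVs. For $k\in U$ and $y\ge0$, define the *near* and *far* sets
$$N(k,y)=\{j\in U:j<k,\ \ell_j(y)\le\ell_k(y)\},$$
$$\bar N(k,y)=\{j\in U:j<k,\ \ell_j(y)>\ell_k(y)\}.$$
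By (M), $N(k,y)$ grows with $y$, so it takes at most $n$ values for each $k$. They are found by sorting the crossing points of $\ell_k$ with the $\ell_j$. Each comparison involves at most three radicals of fixed order and takes polynomial time.

Let $\mathcal C$ consist of all sets $X'\cap X''$, where $X'$ is a far set or $U$, and $X''$ is a near set or $U$. Then $|\mathcal C|=O(n^4)$. A *split* of $X\in\mathcal C$ is a triple
$$(X_1,k,X_2)=\bigl(X\cap N(k,y),\ k,\ X\cap\bar N(k,y)\bigr)$$
with $k\in X$ and $X_1,X_2\in\mathcal C$. Each $X$ has at most $n^2$ splits.

Call a sequence *$X$-admissible* if it is empty, or equals $(\pi_1,k,\pi_2)$ for a split $(X_1,k,X_2)$ of $X$ with each $\pi_l$ being $X_l$-admissible. The three parts of a split are disjoint, so such a sequence never repeats a UAV.

**Lemma 2.** *Every chain of members of $U$ that is ordered as in (R) is $U$-admissible.*

*Proof.* Consider a run of consecutive members whose left neighbour $a$ and right neighbour $b$ have higher numbers than every member of the run. We show by induction on its length that it is $X$-admissible for
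$$X=\bar N(a,y_a)\cap N(b,y_b).$$
A missing neighbour contributes $U$, so the whole chain is such a run.

Let $k$ be the highest-numbered member of a nonempty run. By (R), $k\in X$. If $j\in N(k,y_k)$, then (M) gives
$$\ell_j(y_b)\le\ell_k(y_b)\le\ell_b(y_b).$$
Thus $N(k,y_k)\subseteq N(b,y_b)$. Likewise, if $j\in\bar N(k,y_k)$, then $\ell_j(y_a)>\ell_k(y_a)>\ell_a(y_a)$, so $\bar N(k,y_k)\subseteq\bar N(a,y_a)$. Consequently
$$X\cap N(k,y_k)=\bar N(a,y_a)\cap N(k,y_k),$$
$$X\cap\bar N(k,y_k)=\bar N(k,y_k)\cap N(b,y_b).$$
Both sets are in $\mathcal C$, and they are the sets attached to the runs on the two sides of $k$. Induction completes the proof. ∎

### D. Dynamic programming for problem (1)

Rounding the radii could leave part of the target uncovered. We therefore round positions and costs, and keep lengths exact.

Write $f_i=T_i^p$. For $0<\epsilon\le1$, set $\eta=\epsilon/(5n)$ and
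$$\mathcal G=\{\eta r_{\min}(1+\eta)^m:m=0,1,\dots\}\cap(0,2\beta].$$

**Algorithm 1: FPTAS for problem (1).**

1. For every leader $i_0$, and every integer power $Z$ of two between $\min_if_i(0)$ and $2\sum_if_i(\beta)$, perform Steps 2 and 3.
2. For $X\in\mathcal C$ in order of size, $s\le t$ in $\mathcal G$, and integers $0\le c\le2/\eta$, compute
$$W(X,s,t,c)=\max\bigl\{0,\ W(X_1,s,s',c_1)+2r_k+W(X_2,t',t,c_2)\bigr\}.$$
The maximum is over splits $(X_1,k,X_2)$ of $X$, grid points with $s\le s'$ and $s'+2r_k\le t'\le t$, and budgets with
$$c_1+c_2+\bigl\lceil f_k(s'+r_k)/(\eta Z)\bigr\rceil\le c .$$
Store a sequence attaining each entry.
3. For the empty sequence and each stored sequence $\pi$, form the deployment $(i_0,\pi)$ if $2r_{i_0}+|\pi|\ge\beta-\alpha$.
4. Return the cheapest deployment formed.

**Theorem 3.** *Suppose that $p=2$, or that $1\le p<2$ and the fleet is agreeable.*

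*(i) If $\beta$ and the radii are integers, problem (1) is solved exactly with $O(n^7\beta^3)$ additions and comparisons of costs.*

*(ii) For rational data, Algorithm 1 is an FPTAS.*

*Proof.* By Lemmas 1 and 2, some optimum has a leader $i_0$ and a $U$-admissible chain $\pi^*$ starting at $s^*>\alpha$.

(i) For integers $0\le s\le t\le\beta$, let $D(X,s,t)$ be the least cost of an $X$-admissible chain that fills $[s,t]$ exactly. Then $D(X,s,s)=0$, and for $s<t$,
$$D(X,s,t)=\min\bigl\{D(X_1,s,s')+f_k(s'+r_k)+D(X_2,s'+2r_k,t)\bigr\}.$$
The minimum is over splits and integers $s'\in[s,t-2r_k]$. The optimum of (1) is the least value of
$$f_{i_0}(\max\{0,s-r_{i_0}\})+D(U,s,\beta)$$
over leaders and integers $s\le\beta$ with $\alpha<s\le\alpha+2r_{i_0}$. There are $n$ leaders, $O(n^4\beta^2)$ entries per leader, and $O(n^2\beta)$ choices per entry.

(ii) All ranges in Algorithm 1 have size polynomial in the input length and $1/\epsilon$. Each $f_i$ is nondecreasing on $y\ge0$. Induction therefore shows that the sequence stored at $(X,s,t,c)$ has length $W(X,s,t,c)\le t-s$, and costs at most $c\eta Z$ when started at $s$.

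If $\pi^*$ is empty, Step 3 finds the optimum. Otherwise let $\pi^*=(i_1,\dots,i_m)$, where $m\le n-1$, and take the value $Z$ with $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$. Let $s_0=s^*,s_1,\dots,s_m=\beta$ be the boundaries of the intervals of $\pi^*$.

Round $s_0$ up to a grid point $\hat s_0$, and successively round $\hat s_{l-1}+2r_{i_l}$ up to a grid point $\hat s_l$. By induction,
$$\hat s_l\le(1+\eta)^{l+1}(s_l+\eta r_{\min}).$$
These points stay below $2\beta$, and $\hat s_{l-1}+r_{i_l}\le(1+\eta)^ny_{i_l}$.

Since $p\le2$, we have $f_i(\lambda y)\le\lambda^2f_i(y)$ for $\lambda\ge1$. Also $(1+\eta)^{2n}\le1+\epsilon/2$. Hence the budget $c^*=\sum_l\lceil f_{i_l}(\hat s_{l-1}+r_{i_l})/(\eta Z)\rceil$ satisfies
$$c^*\eta Z\le(1+\epsilon/2)\operatorname{cost}(\pi^*)+n\eta Z .$$
In particular $c^*\le2/\eta$. Following the splits of $\pi^*$ gives $W(U,\hat s_0,\hat s_m,c^*)\ge|\pi^*|$.

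Let $\pi$ be the sequence stored at this entry. It is at least as long as $\pi^*$, so $(i_0,\pi)$ covers the target and $\beta-|\pi|\le s^*\le\hat s_0$. The leader is no farther out than in the optimum, and $\pi$ costs at most $c^*\eta Z$. The total is at most $(1+0.9\epsilon)\mathrm{OPT}$. Comparing the candidates in Step 4 to within a factor $1+\epsilon/20$ gives the ratio $1+\epsilon$. ∎

Two consequences hold for all fleets. The first replaces the ratio $\kappa\tau$ of [1, Proposition 3] by a constant.

**Corollary 1.** *For every $\epsilon>0$, the total delay can be approximated within $\sqrt2+\epsilon$ in polynomial time.*

*Proof.* The cost $(h_i+|y|)/v_i$ lies between $T_i(y)$ and $\sqrt2\,T_i(y)$. For this cost, Smith's rule gives (M) and (R) with $\ell_i\equiv r_iv_i$. The proofs of Lemmas 1 and 2 and Theorem 3(ii) then apply unchanged. ∎

The second shows that $p=2$ gives an essentially best possible compromise between the two objectives. The corresponding factor in [1, Lemma 2] is $n$.

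**Corollary 2.** *One can compute in polynomial time a deployment whose total and maximum delays are both within $(1+\epsilon)\sqrt n$ of their optima. No factor below $\sqrt{n-1}$ can be guaranteed.*

*Proof.* Apply Theorem 3 with $p=2$. For each $q\in\{1,\infty\}$, the norms $\|T\|_q$ and $\|T\|_2$ are within a factor $\sqrt n$ of each other, with the same one always larger. This gives the upper bound.

For the lower bound, use the target $[0,2(n-1)]$ and a common speed $H\to\infty$. Take $n-1$ UAVs of radius $1$ and altitude $H$, and one of radius $n-1$ and altitude $H\sqrt{n-1}$. A deployment uses either the wide UAV or all the narrow ones. In the limit, it loses a factor $\sqrt{n-1}$ in maximum or in total delay, respectively. ∎

## V. Strong NP-Hardness of the Remaining Cases

In this section, *strongly NP-hard* means that approximation within $1+1/\mathrm{poly}(n)$ is NP-hard, even when all data are polynomially bounded integers. This excludes both an FPTAS and a pseudo-polynomial algorithm unless P = NP.

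All UAVs share one station, so none can be immobilized at a chosen place as in [1]. Instead, we use the invariants (2) to cancel the leading terms of the cost. The remainder attracts selected UAVs to prescribed positions.

**Theorem 4.** *Fix a finite $p\ne2$ and $\zeta>0$. Problem (1) is strongly NP-hard for tight fleets with $\alpha=0$ in which $r_{\max}/r_{\min}$, $\kappa$ and $\tau$ are all at most $1+\zeta$.*

*Proof.* See Appendix C. ∎

**Theorem 5.** *For $2<p<\infty$, problem (1) is strongly NP-hard for tight fleets with $\alpha=0$ and equal speeds.*

*Proof.* See Appendix D. ∎

Together with Proposition 1 and Theorems 1 and 3, these results establish every entry of Table I for finite $p$.

## VI. Conclusion

For one station at or beyond an end of the target, we determined which finite norms of the delays admit an FPTAS, assuming P ≠ NP. They are $p\le2$ for equal speeds and only $p=2$ for arbitrary speeds. Our algorithms have high polynomial degree, and we have not evaluated them experimentally. We do not treat a station inside the target, and for $p\ne2$ we do not settle the case of a common altitude with arbitrary speeds.

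## Appendix A. A Common Construction

Let $p\ne2$. Implicit constants may depend on $p$. Given the radii of a tight fleet and numbers $z_i$ and $H_i>\max\{0,z_i\}$, set
$$h_i^2=H_i-z_i,\qquad v_i^p=H_i^{(p-2)/2}/r_i .$$
The speeds are equal whenever $H_i=Mr_i^{2/(p-2)}$ for a common $M$. We have
$$T_i(y)^p=r_iH_i\Bigl(1+\frac{y^2-z_i}{H_i}\Bigr)^{p/2}.$$
By (2), every ordering therefore has cost
$$\Gamma_p=\Gamma_0+\sum_ir_iH_i\,\psi\Bigl(\frac{y_i^2-z_i}{H_i}\Bigr),\qquad\psi(x)=(1+x)^{p/2}-1-\frac p2x,\tag{6}$$
where $\Gamma_0$ is explicit and independent of the order.

Put $\theta=p(p-2)/8$. For $|x|\le1/2$, Taylor's theorem gives $\psi(x)=\theta x^2+O(|x|^3)$. It also shows that $\psi(x)/(\theta x^2)$ lies between two positive constants.

*Rounding.* Changing altitudes and speeds by relative amounts at most $\xi$ changes every cost by a relative amount $O(\xi)$. A relative gap $g$ between yes- and no-instances thus survives rounding these data, and the decision threshold, to $O(\log(1/g))$ significant bits. Equal speeds are rounded equally. In Appendices C and D, both $1/g$ and all magnitudes are polynomially bounded, so rescaling gives polynomially bounded integers.

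## Appendix B. Proof of Theorem 1

**Step 1: an auxiliary problem.** Given integers $d_1,\dots,d_L\ge0$, choose signs $\chi_l$ to minimize
$$\Phi=\sum_{l=1}^LS_l^2,\qquad S_l=\sum_{i\le l}\chi_id_i .$$
We show that this is NP-hard.

Partition is NP-hard for integers $b_1,\dots,b_m$ within a factor two of each other. Indeed, given any instance with sum $K$, replace each number $x$ by the two numbers $K+x$ and $K$.

Put $B=\sum b_i$, $L=m(4m+2)$ and $D=4LB^2$. For each $i$, append to the sequence $d$ a block consisting of $(D+1)b_i$, $(D-1)b_i$ and $4m$ zeros.

Suppose the two nonzero terms of each block receive opposite signs $s_i,-s_i$, and put $P_i=\sum_{j\le i}s_jb_j$. The first partial sum in block $i$ is $Ds_ib_i+P_{i-1}+P_i$, and the others equal $2P_i$. Since $s_ib_i=P_i-P_{i-1}$, the cross terms telescope:
$$0\le\Phi-D^2\sum_ib_i^2-2DP_m^2\le4LB^2=D .$$

Otherwise, let $i$ be the first block with equal signs. Then $4m+1$ partial sums have absolute value at least $2Db_i-2B\ge Db_i$. Hence $\Phi\ge D^2\sum_jb_j^2+D^2$.

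So a partition exists if and only if $\min\Phi\le D^2\sum_ib_i^2+D$.

**Step 2: the fleet.** Let $n=2L+1$. Define integers $a_1\ge\dots\ge a_n=0$ by
$$a_{2l-1}-a_{2l}=d_l,\qquad a_{2l}-a_{2l+1}=1 .$$
Set $r_i=1+\delta a_i$, where $1/\delta$ is a sufficiently large fixed power of $n+a_1$. Write $O^*(\cdot)$ to hide factors polynomial in $n+a_1$ and independent of $\delta$.

Let $\gamma=2/(2-p)$, $\omega_i=r_i^\gamma$, $w=\sum_ir_i$ and $Y=\delta^{-3}$. Use the target $[Y-w,Y+w]$, with $z_i=Y^2$ and $H_i=Y^3/\omega_i$. The speeds are equal.

Put $x_i=y_i-Y$. Since $(y_i^2-Y^2)^2=4Y^2x_i^2+O^*(Y)$, equation (6) becomes
$$\Gamma_p=\Gamma_0-\frac{4|\theta|}{Y}\bigl(E+O^*(\delta^3)\bigr),\qquad E=\sum_i\omega_ir_ix_i^2 .\tag{7}$$

**Step 3: maximizing $E$.** Exchanging consecutive UAVs $j,k$ whose union has centre $Y+c$ changes $E$ by $4cr_jr_k(\omega_j-\omega_k)$. In a maximizer the radii are therefore first nonincreasing and then nondecreasing.

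Thus some maximizer is obtained by placing UAVs $1,2,\dots$ in turn at the left end ($e_k=1$) or right end ($e_k=-1$) of the uncovered interval. After $k$ steps, this interval has centre $Y+c_k$ and half-length $w_k$, where
$$c_k=\sum_{i\le k}e_ir_i,\qquad w_k=\sum_{i>k}r_i .$$
Integrating $x^2$ over the covered part gives $\sum_{i\le k}r_ix_i^2=\text{const}-w_kc_k^2$. Summation by parts yields
$$E=\text{const}-J,\qquad J=\sum_{k<n}(\omega_k-\omega_{k+1})\,w_kc_k^2 .$$

To first order,
$$J=\gamma\delta\sum_{k<n}(a_k-a_{k+1})(n-k)(e_1+\dots+e_k)^2+O^*(\delta^2).$$
The sum is an integer. The squares are at least $1$ for odd $k$, and their coefficients are positive for even $k$. So the sum is minimal exactly when $e_{2l}=-e_{2l-1}$ for all $l$. For our small $\delta$, every minimizer of $J$ has this form.

For such signs put $\chi_l=e_{2l-1}$. Then
$$c_{2l}=\delta S_l,\qquad c_{2l-1}=\chi_lr_{2l-1}+\delta S_{l-1}.$$
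The terms of $J$ with even $k$ are $O^*(\delta^3)$. Up to a constant and an error $O^*(\delta^3)$, the term with $k=2l-1$ equals
$$4\gamma\delta^2(L-l+1)\chi_ld_lS_{l-1}=2\gamma\delta^2(L-l+1)\bigl(S_l^2-S_{l-1}^2-d_l^2\bigr).$$
Summing over $l$ gives $J=\text{const}+2\gamma\delta^2\Phi+O^*(\delta^3)$. By (7),
$$\min\Gamma_p=\Gamma_1+\frac{8|\theta|\gamma\delta^2}{Y}\bigl(\min\Phi+O^*(\delta)\bigr).$$

Here $\Gamma_1$ is an explicit sum of radicals. Our choice of $\delta$ makes the last error smaller than $1/4$, and all numbers need only polynomially many bits. Hence $\min\Gamma_p$ determines the integer $\min\Phi$. ∎

## Appendix C. Proof of Theorem 4

In 3-Partition, we are given integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ with sum $mB$, and ask for a partition into triples of sum $B$. It is NP-hard with $B$ polynomial in $m$ [12].

Fix a small rational $\delta$ with the sign of $2-p$, and then a large integer $K$, both depending only on $p$ and $\zeta$. Let $Q=KB$. Create:

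- $3m$ *items*, with radii $Q+a_i$ and $\delta_i=t_i=0$;
- $m-1$ *markers*, with radius $Q$ and $\delta_i=\delta$. The $l$-th marker has *home* $t_i=2l(3Q+B)+(2l-1)Q$.

The target is $[0,\beta]$ with $\beta=2\sum_ir_i$. Let $M=\beta^8$, and apply Appendix A with
$$H_i=M(1+\delta_i),\qquad z_i=-\delta_it_i^2-(1+\delta_i)r_i^2 .$$
For small $|\delta|$ and large $K$, the radii, altitudes and speeds each vary by a factor below $1+\zeta$.

Comparing coefficients of $z$ shows that
$$\frac{(z-z_i)^2}{1+\delta_i}=(z+r_i^2)^2-\frac{\delta_i}{1+\delta_i}(z-t_i^2)^2+\text{const}.$$
Substitute this into the expansion of (6). The second invariant in (2) removes the first term on the right, leaving
$$\Gamma_p=\Gamma_1+\frac{cQ}{M}\sum_{\text{markers }i}(y_i^2-t_i^2)^2+O\Bigl(\frac{\beta^7}{M^2}\Bigr),\qquad c=-\frac{\theta\delta}{1+\delta}>0,$$
where $\Gamma_1$ is explicit and independent of the order. For large $K$, the error is below $c/(3M)$.

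All positions are integers. So the sum is $0$ if every marker is at home, and at least $1$ otherwise. Markers at home leave $m$ gaps of length $2(3Q+B)$. The items can fill these gaps exactly when a 3-partition exists.

The two cases therefore differ by at least $c/(3M)$, while $\Gamma_p=O(\beta M)$. The relative gap is $\Omega(\beta^{-17})$, which is inverse polynomial. ∎

## Appendix D. Proof of Theorem 5

Take a 3-Partition instance as above, and let $\gamma=2/(p-2)$. Divide $[0,\beta]$ into $m$ *bins* of length $2B$, separated by $m-1$ *walls* of length $2$. Create:

- $3m$ *items*, with radii $a_i$ and home $t_i=0$;
- for each wall, $K$ *markers* of radius $1/K$, whose homes $t_i$ are the centres of a tiling of that wall.

The integer $K\ge4m$ is chosen below. Apply Appendix A with $z_i=t_i^2$ and $H_i=Mr_i^\gamma$, where $M=\lceil2\beta^2K^\gamma\rceil$. The speeds are equal, and $H_i\ge2\beta^2$. By (6), there are constants $c_1,c_2>0$ with
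$$\frac{c_1\Pi}{M}\le\Gamma_p-\Gamma_0\le\frac{c_2\Pi}{M},\qquad\Pi=\sum_ir_i^{1-\gamma}(y_i^2-t_i^2)^2 .$$

If a 3-partition exists, all markers can be at home. Then $\Pi\le\sum_ia_i\beta^4\le\beta^5$.

Suppose none exists. We claim that in every ordering the items cover a total wall length of at least $2$. Otherwise no item contains a wall or lies inside one, so each item overlaps exactly one bin. The items overlapping a given bin then have even total length below $2B+2$, hence at most $2B$. Equality must hold for every bin, which gives a 3-partition, a contradiction.

The markers have the same total length as the walls, so they cover a total bin length of at least $2$. The bin points within $1/(2m)$ of a wall have measure below $1$. Hence at least $K/2$ markers cover a point farther than $1/(2m)$ from all walls.

Each of these markers is at least $1/(4m)$ from its home. Since its home satisfies $t_i\ge1$, we get $|y_i^2-t_i^2|\ge1/(4m)$. Therefore
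$$\Pi\ge\frac K2\cdot\frac{K^{\gamma-1}}{16m^2}=\frac{K^\gamma}{32m^2}.$$

Choose a polynomially bounded $K\ge4m$ with $c_1K^\gamma\ge64c_2m^2\beta^5$. The two cases then differ by at least $c_2\beta^5/M$. Both $M$ and $\Gamma_p$ are polynomially bounded, so the relative gap is inverse polynomial. ∎
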